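\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\title{Strategic actuator analysis of Riemann--Liouville diffusion equations of space dependent order: two inclusions can make every nonzero actuator strategic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies strategic actuators for Riemann--Liouville diffusion systems with a self-adjoint Dirichlet elliptic operator and an order $\alpha(x)\in(0,1]$. For a constant order, approximate controllability on the whole domain requires a rank condition, which on a square fails for every finite family of actuators. We show that two inclusions can remove all conditions on the actuator. Suppose that the order takes finitely many rationally independent values and that two separated Lipschitz inclusions carry values of their own. Suppose also that the first inclusion has a unique point nearest to the second, is $C^2$ there, and has no Dirichlet eigenfunction with zero normal derivative at that point. Then \emph{every} nonzero zone actuator, and in dimension at most three every pointwise actuator, gives by itself approximate controllability on every subregion and in any time. For the Laplacian, explicit and arbitrarily small inclusions of this kind exist in every bounded domain, and outside them the system may be the heat equation. The same conclusion holds for a residual set of continuous orders. In these media the minimum energy control for a given tolerance depends continuously on the actuator.
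\end{abstract}

\section{Introduction}

A diffusion process is usually driven by a few devices, each with a fixed spatial distribution and an adjustable intensity. Such actuators are called strategic if they make the system approximately controllable \cite{EP}, and $\omega$-strategic if they do so on a subregion $\omega$ \cite{ESZP}. Ge, Chen and Kou \cite{GCK} carried these notions over to Riemann--Liouville sub-diffusion. They wished to know how many actuators are needed and where to put them, and they expected fractional models to offer something that conventional diffusion does not.

For a constant order, however, the criterion on the whole domain is the rank condition known for the heat equation \cite{Fa,Sa}. It has two drawbacks. First, there must be at least as many actuators as the largest eigenvalue multiplicity, so that no finite number suffices on a square \cite{BT}. Second, even for a simple spectrum the non-strategic actuators form a dense set, and a pointwise actuator fails on every nodal set. The first drawback can be removed by perturbing the domain, because simple spectrum is generic \cite{EY,Uh}. A recent result in this direction shows that the uniform actuator is strategic on a generic domain \cite{Bo}. The second drawback survives every change of the domain or of the self-adjoint elliptic operator, since an actuator orthogonal to an eigenfunction always fails.

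In a heterogeneous medium the order itself depends on position \cite{CGS,KSY}. We prove that this can remove both drawbacks. Under a geometric assumption on two inclusions and a rational independence assumption on the orders, Theorem \ref{main} states that every nonzero actuator is strategic. The medium is fixed first and the actuator is then arbitrary. Nothing is assumed about the spectrum of the domain. For instance, consider the heat equation on a square, and lower its order slightly on a suitable tiny rectangle and a tiny disc. A single point source then controls the system approximately, wherever it is placed (Example 5.2). To our knowledge, no diffusion system with time independent coefficients was known in which all nonzero actuators are strategic. The results are qualitative, and we do not estimate the control energy.

The proof runs as follows. Rational independence turns the Laplace variable into several independent potentials. A large potential outside the inclusions makes them two weakly coupled wells. The lowest mode of the second well is swept across the modes of the first, and tunnelling joins all of them into one analytic family. If a state is orthogonal to everything that an actuator produces, then either the state or the actuator annihilates this whole family, and so vanishes.

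Several ingredients have predecessors. Irrationality of a constant order is used for inverse source problems in \cite{JK,Ja}. That different eigenvalues may be branches of one analytic function is familiar from \cite{BW}. Our tunnelling estimate follows the ideas of \cite{Ag,HS}, and narrowly avoided crossings are used to permute quantum modes in \cite{DJT}. The weighted use of Hardy's inequality in Lemma \ref{well} follows \cite{Da}.

Section 2 sets up the system and a dual criterion. Section 3 proves the main results. Section 4 determines the minimum energy control, and Section 5 treats two examples.

\section{Statement of the problem}

Let $\Omega\subset\mathbf R^n$, $n\ge1$, be a bounded connected open set and let $Z=L^2(\Omega)$. Let $A=\dv(a\nabla)-q$ with the Dirichlet condition. Here $a$ is a symmetric uniformly positive definite matrix, $q\ge0$, and both are smooth on $\overline\Omega$. We put
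\[
L=-A,\qquad \mathcal E(\varphi)=\int_\Omega\big(a\nabla\varphi\cdot\nabla\overline\varphi+q|\varphi|^2\big)dx\ \ge\ \lambda_1\|\varphi\|^2,
\]
where $\lambda_1>0$ is the first eigenvalue of $L$. All data are real. For the complex functions occurring in proofs, $(f,h)=\int fh$ denotes the \emph{bilinear} pairing.

An \emph{order} is a measurable function $\alpha:\Omega\to[\alpha_-,1]$ with $\alpha_->0$. Consider the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
{}_0D_t^{\alpha(x)}z(t)=Az(t)+g\,u(t),\quad t\in(0,b],\\[2pt]
\lim\limits_{t\to0^+}{}_0I_t^{1-\alpha(x)}z(t)=z_0\in Z,
\end{array}\right.
\end{equation}
where ${}_0D_t^\alpha=\frac{d}{dt}\,{}_0I_t^{1-\alpha}$, ${}_0I_t^\beta$ is the convolution with $t^{\beta-1}/\Gamma(\beta)$, and ${}_0I_t^0$ is the identity.

The control $u$ is scalar. The \emph{actuator} $g$ belongs to the dual $Z_{-1}$ of $D(A)$, that is,
\[
g=L\gamma,\quad\gamma\in Z,\qquad \langle g,h\rangle=(\gamma,Lh)\quad\text{for }h\in D(A).
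\]
This includes all zone actuators $g\in Z$. For $n\le3$ it includes all pointwise actuators $\delta_\sigma$, $\sigma\in\Omega$, since $D(A)\subset H^2_{loc}(\Omega)$. We fix $0<b_0<b$ and take $u\in L^2(0,b_0)$, extended by zero. This keeps the singularity of the fractional kernel away from the final time.

We begin with three auxiliary lemmas.

\begin{lem}\label{res}
The operator $R(s)=(s^{\alpha}+L)^{-1}$ exists and is holomorphic for $s\ne0$, $|\arg s|<3\pi/4$, with $\|R(s)\|\le C(1+|s|)^{-\alpha_-}$. Its extension $R(s)g=\gamma-R(s)(s^\alpha\gamma)$ to $Z_{-1}$ satisfies $\|R(s)g\|\le C(1+|s|)^{1-\alpha_-}\|\gamma\|$.
\end{lem}

\begin{proof}
Let $\vartheta=\arg s$. The arguments of $e^{-i\vartheta/2}$ and $e^{-i\vartheta/2}s^{\alpha(x)}$ lie in $[-3\pi/8,3\pi/8]$. Hence
\[
\operatorname{Re}\,e^{-i\vartheta/2}\Big(\int s^\alpha|\varphi|^2+\mathcal E(\varphi)\Big)\ge\cos\frac{3\pi}8\Big(\int|s|^\alpha|\varphi|^2+\mathcal E(\varphi)\Big),
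\]
and the assertions follow from the Lax--Milgram theorem.
\end{proof}

As in \cite{KSY}, system \eqref{sys} is solved by the Laplace transform. Let $\mathcal C$ consist of the rays $1+re^{\pm3\pi i/4}$, $r\ge0$, oriented upwards. Then
\[
z(b,u)=S(b)z_0+\int_0^{b_0}S(b-t)g\,u(t)\,dt,\qquad S(t)=\frac1{2\pi i}\int_{\mathcal C}e^{st}R(s)\,ds,
\]
and $S(t):Z_{-1}\to Z$ is bounded and analytic in $t>0$.

\begin{lem}[Rellich; see {\cite[Chapters II and VII]{Ka}}]\label{rel}
Let $K(k)$ be a real analytic family of bounded self-adjoint operators, and let $\kappa_0$ be an isolated eigenvalue of $K(k_0)$ of finite multiplicity. For $k$ near $k_0$, the spectrum near $\kappa_0$ is given by finitely many distinct analytic functions. Their eigenprojections extend analytically to $k_0$, where they add up to the eigenprojection of $\kappa_0$.
\end{lem}

Let $d$ be the length distance in $\Omega$ for the metric $a^{-1}$. For $A=\Delta$ it is the Euclidean distance on every convex subset of $\Omega$. We write $\dist$ for the Euclidean distance and put
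\[
B_k=(L+k^2)^{-1},\qquad k>0.
\]
This operator has a positive kernel.

\begin{lem}\label{green}
$(i)$ For measurable $F,F'\subset\Omega$ we have $\|\one_FB_k\one_{F'}\|\le\lambda_1^{-1}e^{-kd(F,F')}$.

$(ii)$ Let $F,F'$ be closed balls in $\Omega$ with $d<\ell$ on $F\times F'$. Then $(B_k\one_{F'},\one_F)\ge ck^{-2}e^{-k\ell}$ for some $c>0$ and all large $k$.
\end{lem}

\begin{proof}
$(i)$ Let $f$ be supported in $F'$ and let $\rho=\min\{d(\cdot,F'),d(F,F')\}$, so that $a\nabla\rho\cdot\nabla\rho\le1$. Testing the equation for $\eta=B_kf$ with $e^{2k\rho}\eta$ gives $\mathcal E(e^{k\rho}\eta)\le\|f\|\,\|e^{k\rho}\eta\|$. Thus $\lambda_1\|e^{k\rho}\eta\|\le\|f\|$.

$(ii)$ We use Varadhan's formula in the form proved in \cite{No}: the Dirichlet heat kernel of $\dv(a\nabla)$ satisfies $t\log p(t,x,y)\to-d(x,y)^2/4$ as $t\to0$, uniformly on compact subsets of $\Omega\times\Omega$. The bounded potential $q$ does not affect this limit. So the kernel of $e^{tA}$ is at least $e^{-\ell^2/4t}$ on $F\times F'$ for small $t$. In $B_k=\int_0^\infty e^{-k^2t}e^{tA}dt$, keep only the interval $\ell/(2k)\le t\le\ell/(2k)+k^{-2}$.
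\end{proof}

Let $\omega\subseteq\Omega$ have positive measure and let $p_\omega$ be the restriction to $\omega$. Functions on $\omega$ are extended by zero. Define
\[
H_g:L^2(0,b_0)\to L^2(\omega),\qquad H_gu=p_\omega\int_0^{b_0}S(b-t)g\,u(t)\,dt.
\]

\begin{defn}
$(i)$ The actuator $g$ is \emph{$\omega$-strategic} if for all $z_0\in Z$, $z_b\in L^2(\omega)$ and $\varepsilon>0$ there is a control $u$ with $\|p_\omega z(b,u)-z_b\|\le\varepsilon$.

$(ii)$ The order $\alpha$ is \emph{universal} if every nonzero $g\in Z_{-1}$ is $\Omega$-strategic, and hence $\omega$-strategic for every $\omega$.
\end{defn}

\begin{prop}\label{dual}
For $g=L\gamma$ and $v\in L^2(\omega)$, the following statements are equivalent:

$(1)$ $v$ is orthogonal to the range of $H_g$;

$(2)$ $(S(t)g,v)=0$ for all $t>0$;

$(3)$ one has
\begin{equation}\label{orth}
(\gamma,s^\alpha R(s)v)=0\quad\text{for all }s>0.
\end{equation}
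In particular, $\alpha$ is universal if and only if \eqref{orth}, with $\gamma,v\in Z$, forces $\gamma=0$ or $v=0$. This property does not depend on $b_0$ or $b$.
\end{prop}

\begin{proof}
Since $(H_g^*v)(t)=(S(b-t)g,v)$, analyticity gives $(1)\Leftrightarrow(2)$. Put
\[
F(s)=(R(s)g,v)=(\gamma,v)-(\gamma,s^\alpha R(s)v).
\]
The last term tends to zero with $s$. So $(3)$ says that $F$ is constant, and this implies $(2)$.

Conversely, let $h(t)=\frac1{2\pi i}\int_{\mathcal C}e^{st}s^{-2}F(s)\,ds$. As $s^{-2}F(s)=O(|s|^{-1-\alpha_-})$, the theorems of Fubini and Cauchy show that $h$ has Laplace transform $s^{-2}F(s)$ for $s>1$. Under $(2)$ we have $h''=0$ for $t>0$, so $F$ is affine. Since $F(s)=o(s)$ at infinity, it is constant.
\end{proof}

\begin{rem}\label{const}
A constant order, including $\alpha=1$, is never universal. If $\xi$ is an eigenfunction and $\langle g,\xi\rangle=0$, then $(z(b,u),\xi)$ does not depend on $u$. The same argument defeats any $p$ actuators when some eigenvalue has multiplicity greater than $p$. Moreover, the finite sums of eigenfunctions form a dense set of actuators which are $\omega$-strategic for no $\omega$.
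\end{rem}

\section{Media in which all actuators are strategic}

Let $\Omega_1,\Omega_2$ be connected Lipschitz open sets whose closures are disjoint and contained in $\Omega$. We use the following assumptions.

\medskip
$(A_1)$ Exactly one point $x_*$ of $\overline{\Omega}_1$ minimizes $d(\cdot,\Omega_2)$. The boundary $\partial\Omega_1$ is $C^2$ near $x_*$, and no Dirichlet eigenfunction of $L$ on $\Omega_1$ has zero normal derivative at $x_*$.

\smallskip
$(A_2)$ The order $\alpha$ takes finitely many values, which are linearly independent over $\mathbf Q$. Each of $\Omega_1,\Omega_2$ is a union of level sets of $\alpha$.
\medskip

The last part of $(A_1)$ is the classical rank condition for one boundary point of the inclusion $\Omega_1$. It implies that the Dirichlet spectrum of $\Omega_1$ is simple. The basic case of $(A_2)$ has one value on each inclusion and a third value elsewhere.

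The main result needs six lemmas. The first one separates the powers of $s$.

\begin{lem}\label{free}
Let $\alpha$ take finitely many values, linearly independent over $\mathbf Q$, and let \eqref{orth} hold. Then
\[
(\gamma,\mu(L+\mu)^{-1}v)=0
\]
for every complex function $\mu$ which is constant on the level sets of $\alpha$ and has $\operatorname{Re}\mu>-\lambda_1$.
\end{lem}

\begin{proof}
Let $\mu_i$ be the value of $\mu$ where $\alpha=\alpha_i$, $1\le i\le N$. The expression is holomorphic on the convex set $\{\operatorname{Re}\mu_i>-\lambda_1\}$. Its Taylor series $\sum c_m\mu_1^{m_1}\cdots\mu_N^{m_N}$ converges absolutely near $0$. By \eqref{orth},
\[
\sum_m c_m\,s^{m_1\alpha_1+\dots+m_N\alpha_N}=0\quad\text{for small }s>0.
\]
The exponents are distinct, and only finitely many lie below any bound. The smallest one with a nonzero coefficient would dominate as $s\to0$. Hence all $c_m$ vanish.
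\end{proof}

Next we study one inclusion $D=\Omega_i$, $i\in\{1,2\}$, and write $D^c=\Omega\setminus D$. The operator $K_i(k)=p_DB_kp_D^*$ on $L^2(D)$ is compact, positive definite and analytic in $k$. Let $K_if=\kappa f$ with $\|f\|=1$. Then $\varphi=\kappa^{-1}B_kf\in H_0^1(\Omega)$ extends $f$ and solves
\begin{equation}\label{eig}
L\varphi+k^2\one_{D^c}\varphi=E\,\one_D\varphi,\qquad \kappa=\frac1{k^2+E}.
\end{equation}
In particular $E=Q_k(\varphi)>0$, where $Q_k(\varphi)=\mathcal E(\varphi)+k^2\|\varphi\|^2_{L^2(D^c)}$.

Let $E_1(k)\le E_2(k)\le\cdots$ be these numbers. Let $f_j$ be corresponding orthonormal eigenvectors, with extensions $\varphi_j$. Let $\Lambda_1\le\Lambda_2\le\cdots$ be the Dirichlet eigenvalues of $L$ on $D$, with normalized eigenfunctions $e_j$ extended by zero.

\begin{lem}\label{well}
$(i)$ $E_j(k)\to\Lambda_j$ as $k\to\infty$. If $\Lambda_j$ is simple, then after a choice of signs $\varphi_j\to e_j$ in $Z$ and locally uniformly in $D$.

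$(ii)$ There are $k_*,C,\beta>0$ and $\nu\in(0,1)$ such that, for $k\ge k_*$, every solution of \eqref{eig} with $\|\varphi\|_{L^2(D)}=1$ satisfies
\begin{equation}\label{mass}
m:=k^2\|\varphi\|^2_{L^2(D^c)}\le E\,\min\{\nu,\ C(E/k^2)^\beta\}.
\end{equation}
\end{lem}

\begin{proof}
$(i)$ The $E_j(k)$ are the min--max values of $Q_k(\varphi)/\|\varphi\|^2_{L^2(D)}$. So they increase with $k$ and do not exceed $\Lambda_j$. Thus $\varphi_j$ is bounded in $H_0^1(\Omega)$ and tends to zero in $L^2(D^c)$. As $D$ is Lipschitz, subsequential limits of $\varphi_1,\dots,\varphi_j$ lie in $H_0^1(D)$. They are orthonormal Dirichlet eigenfunctions with eigenvalues at most $\lim E_j(k)$. This forces $\lim E_j(k)=\Lambda_j$. Interior elliptic estimates give the locally uniform convergence.

$(ii)$ Let $\chi=\min\{1,k\dist(\cdot,D)\}$. Testing \eqref{eig} with $\chi^2\varphi$ gives
\[
k^2\|\chi\varphi\|^2\le Ck\|\chi\varphi\|\,\|\nabla\varphi\|.
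\]
In each of finitely many Lipschitz charts, a vertical translation by $C/k$ maps the layer $\{0<\chi<1\}$ into $\{\chi=1\}$. The $L^2$ norm of $\varphi$ on the layer is therefore at most $C\|\chi\varphi\|+Ck^{-1}\|\nabla\varphi\|$. It follows that $m\le C\|\nabla\varphi\|^2\le C'(E-m)$, which is the first bound.

For the second bound, let $\rho=k^{-1}+\dist(\cdot,D^c)$. For $\eta\in C_c^1(\mathbf R)$, integration by parts gives
\[
\int_0^\infty\frac{\eta^2\,dt}{(t+1/k)^2}\le2k\eta(0)^2+4\int_0^\infty\eta'^2dt,\qquad k\eta(0)^2\le\int_{-\infty}^0(\eta'^2+k^2\eta^2)\,dt.
\]
Using this on vertical lines in the charts, with a partition of unity, we obtain
\begin{equation}\label{hardy}
\int_D\eta^2\rho^{-2}dx\le CQ_k(\eta),\qquad\eta\in H_0^1(\Omega).
\end{equation}
Put $\ell=\beta/\sqrt E$ and $w=\max\{1,(\ell/\rho)^\beta\}$. Then $|\nabla w|\le\beta\one_Dw/\rho$, and $E\le\beta^2/\rho^2$ wherever $w>1$. Testing \eqref{eig} with $w^2\varphi$ and using \eqref{hardy}, we get
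\[
Q_k(w\varphi)=E\int_Dw^2\varphi^2+\int_D(a\nabla w\cdot\nabla w)\varphi^2\le E+C\beta^2Q_k(w\varphi).
\]
Fix $\beta$ with $C\beta^2\le1/2$. Since $w\ge(\ell k)^\beta$ on $D^c$, we conclude that $(\ell k)^{2\beta}m\le2E$.
\end{proof}

From now on $E_j,f_j,\varphi_j,\Lambda_j,e_j$ refer to $\Omega_1$.

\begin{lem}\label{sees}
Assume $(A_1)$ and let $0\ne g\in Z_{-1}$. There is an index $j$ such that $(B_kg,f_j(k))\ne0$ for all large $k$ outside a countable set.
\end{lem}

\begin{proof}
Put $G_1(k)=p_{\Omega_1}B_kg$. Suppose that it vanished for all $k\ge k_*$. Then the residues of the meromorphic function $\zeta\mapsto(L+\zeta)^{-1}g$ would vanish on $\Omega_1$. These residues are the components of $g$ in the eigenspaces of $L$. Unique continuation would give $g=0$. Hence $G_1(k_0)\ne0$ for some $k_0\ge k_*$.

Since $K_1(k_0)$ is injective, Lemma \ref{rel} gives an analytic eigenvalue branch $\kappa(k)=1/(k^2+E(k))$ with an analytic projection $\Pi(k)$ such that $\Pi(k_0)G_1(k_0)\ne0$. Along the branch,
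\[
\kappa'=-2k\|B_kf\|^2=-2k\kappa^2\|\varphi\|^2,
\]
which means that $E'=2m/k\ge0$. The first bound in \eqref{mass} yields $E(k)\le Ck^{2\nu}$. The second one then yields
\[
(\log E)'\le Ck^{-1-2\beta(1-\nu)}.
\]
So $E$ is bounded as long as the branch exists.

At a finite right endpoint, $\kappa$ would thus tend to a positive eigenvalue, and Lemma \ref{rel} would continue both $\kappa$ and $\Pi$. Therefore the branch exists on $[k_0,\infty)$, and $E(k)$ has a finite limit. The $\Lambda_j$ are distinct and tend to infinity. By Lemma \ref{well}$(i)$ there is one $j$ such that, for large $k$, $E(k)=E_j(k)$ and $\Pi(k)$ is the projection onto $f_j(k)$. Finally, the nonzero analytic function $\Pi(k)G_1(k)$ has at most countably many zeros.
\end{proof}

\begin{lem}\label{layer}
Assume $(A_1)$. For each $j$ there are $r,c>0$ such that, with a suitable sign, $\varphi_j\ge c/k$ on $\Omega_1\cap B(x_*,r)$ for all large $k$.
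\end{lem}

\begin{proof}
Write $D=\Omega_1$, $\varphi=\varphi_j$, $E=E_j(k)\le\Lambda_j$ and $L_k=L+k^2\one_{D^c}$. The function $e_j$ is $C^1$ up to $\partial D$ near $x_*$. By $(A_1)$ we may choose its sign, and a ball $B(x_*,3r_0)\subset\Omega$, so that $e_j>0$ on $D\cap B(x_*,3r_0)$. We take $r_0$ so small that the first Dirichlet eigenvalue of $L$ on $O=B(x_*,2r_0)$ exceeds $\Lambda_j$.

$a)$ \emph{Splitting.} The negative part $\varphi^-$ is a weak subsolution of $L-\Lambda_j$, and it tends to zero in $L^2(B(x_*,3r_0))$. By local boundedness of subsolutions \cite[Theorem 8.17]{GT},
\[
\epsilon_k:=\sup_O\varphi^-\to0.
\]
Let $\eta$ solve $L_k\eta=E\one_D\eta$ in $O$ with $\eta=\varphi^-$ on $\partial O$. This problem is coercive, so the maximum principle gives
\[
\varphi+\eta\ge0,\qquad0\le\eta\le C\epsilon_k\quad\text{in }O.
\]
For the upper bound, compare with $\epsilon_k\zeta$, where $(L-\Lambda_j)\zeta=0$ in $O$ and $\zeta=1$ on $\partial O$.

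Since $\partial D$ is $C^2$ near $x_*$, there is $\rho>0$ with the following property for small $r$. For $x\in D\cap B(x_*,r)$, there are balls $B(o,\rho)\subset D$ and $B(o',\rho)\subset D^c$, tangent at the boundary point nearest to $x$, whose doubles lie in $O$. Put $t=\dist(x,\partial D)<r$. For a function of $s=\rho-|y-o|$ or of $s=|y-o'|-\rho$, we have on $|s|\le\rho/2$
\[
\dv(a\nabla h(s))=\tilde a\,h''+\tilde b\,h',\qquad0<a_0\le\tilde a,\quad|\tilde b|\le N,
\]
with constants independent of $x$ and $k$. Put $\sigma=\min\{\rho/2,\,a_0/(N+1)\}$ and take $r\le\sigma$.

$b)$ \emph{Lower barrier.} Let $s=\rho-|y-o|\in[-1/k,\rho/2]$ and let $h$ solve
\[
a_0h''=Nh'+\big(\|q\|_\infty+k^2\one_{\{s<0\}}\big)h,\qquad h(-1/k)=0,\quad h'(-1/k)=1.
\]
Then $h,h',h''\ge0$. Hence $L_kh\le0$ and $h(s)\ge s+1/k$. On $[-1/k,0]$ we have $h\le h'/k$, so $h''\le Ckh'$ and $h'(0)\le C$. Thus $h(\rho/2)$ is bounded independently of $k$.

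On the other hand, $L_k(\varphi+\eta)\ge0$. By Lemma \ref{well}$(i)$, $\varphi+\eta$ has a positive lower bound on $|y-o|=\rho/2$, uniformly in $x$ and in large $k$. Comparison on the annulus gives
\[
(\varphi+\eta)(x)\ge c_1(t+1/k),\qquad c_1>0.
\]

$c)$ \emph{Upper barrier.} Let $s=|y-o'|-\rho$. For a small fixed $c_0>0$, define on $B(o',\rho+\sigma)$ the $C^1$ function
\[
W=\begin{cases}(2c_0k)^{-1}\exp\big(c_0k(|y-o'|^2-\rho^2)/\rho\big),&s\le0,\\[2pt]
(2c_0k)^{-1}+s-s^2/(2\sigma),&0\le s\le\sigma.\end{cases}
\]
For $s<0$ and large $k$,
\[
\dv(a\nabla W)\le(4c_0^2\|a\|_\infty k^2+Ck)W\le k^2W.
\]
For $s>0$ we have $\dv(a\nabla W)\le-a_0/\sigma+N\le-1$. So $L_kW\ge\one_D$, and $W\ge\sigma/2$ on the outer sphere. Since $L_k\eta\le C\epsilon_k\one_D$ and $\eta\le C\epsilon_k$, comparison gives $\eta(x)\le C\epsilon_k(t+1/k)$.

Subtracting, $\varphi(x)\ge(c_1-C\epsilon_k)(t+1/k)$, which proves the lemma.
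\end{proof}

We now couple the inclusions. On $Y=L^2(\Omega_1)\oplus L^2(\Omega_2)$, the compression of $B_k$ and the projection onto the second summand are
\[
K=\begin{pmatrix}K_1&T\\T^*&K_2\end{pmatrix},\qquad P=\begin{pmatrix}0&0\\0&I\end{pmatrix}.
\]
Let $\kappa_j=1/(k^2+E_j)$ be the eigenvalues of $K_1$, and let $\hat\kappa$ be the largest eigenvalue of $K_2$. As $K_2$ has a positive kernel, $\hat\kappa$ has a unit eigenvector $\psi\ge0$. Put $\tau=\|T\|$ and $d_0=d(\Omega_1,\Omega_2)>0$.

\begin{lem}\label{tunnel}
Assume $(A_1)$. Then $\tau\le\lambda_1^{-1}e^{-kd_0}$. For each $j$ and $\varepsilon>0$, we have $|(T\psi,f_j)|\ge e^{-k(d_0+\varepsilon)}$ for all large $k$.
\end{lem}

\begin{proof}
The first claim is Lemma \ref{green}$(i)$. Let $O=\Omega_1\cap B(x_*,r)$, with $r$ and the sign of $f_j$ from Lemma \ref{layer}. Since the nearest point is unique, $d_1=d(\Omega_1\setminus O,\Omega_2)>d_0$. We may assume that $\varepsilon<d_1-d_0$.

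Choose closed balls $F\subset O$ and $F'\subset\Omega_2$ with $d<d_0+\varepsilon/2$ on $F\times F'$. By Lemma \ref{well}$(i)$, $\psi$ converges uniformly on $F'$ to the positive first eigenfunction of $\Omega_2$. Also $B_k\psi\ge0$. Splitting the integral over $O$ and $\Omega_1\setminus O$, we get from Lemmas \ref{layer} and \ref{green}
\[
(T\psi,f_j)\ge\frac ck(B_k\one_{F'},\one_F)-\lambda_1^{-1}e^{-kd_1}\ge c'k^{-3}e^{-k(d_0+\varepsilon/2)}-\lambda_1^{-1}e^{-kd_1}.
\]
This gives the second claim.
\end{proof}

The last lemma joins the modes of $\Omega_1$ to one another. In it, $k$ is fixed.

\begin{lem}\label{link}
Let $\delta>0$. Suppose that $\kappa_1,\dots,\kappa_J$ and $\hat\kappa$ are simple, and that each is at distance at least $8\delta$ from the rest of the spectrum of its own block. Suppose that
\begin{equation}\label{coupling}
\tau\le\delta/4,\qquad|(T\psi,f_j)|>2\tau^3/\delta^2\quad(1\le j\le J).
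\end{equation}
Let $G,V\in Y$ satisfy
\begin{equation}\label{pencil}
\big((x-K-\theta P)^{-1}G,V\big)=0
\end{equation}
for all $\theta\in\mathbf C$ and all $x$ in the resolvent set of $K+\theta P$. Then either $(G,f_j)=0$ for all $j\le J$, or $(V,f_j)=0$ for all $j\le J$.
\end{lem}

\begin{proof}
Put $M(y)=K+(y-\hat\kappa)P$ and let $M_0(y)$ be its block diagonal part. The operator $M_0(y)$ is normal and $\|M-M_0\|=\tau$. The spectrum of $M_0(y)$ consists of that of $K_1$, the point $y$, and a subset of $y+(-\infty,-8\delta]$.

$a)$ \emph{The moving eigenvalue.} The set $U=\{y\in\mathbf C:\dist(y,\operatorname{spec}K_1)>\delta\}$ is connected, because $\operatorname{spec}K_1$ is real and compact. For $y\in U$, the Riesz projection $\Pi(y)$ of $M(y)$ for the circle $|x-y|=\delta/2$ has rank one and is holomorphic in $y$. It is symmetric for the bilinear pairing, so it has the form $(\cdot,w)w$. By \eqref{pencil}, $(G,w)(V,w)=0$. Thus at each $y\in U$ one of the holomorphic functions $\Pi(y)G$ and $\Pi(y)V$ vanishes. One of them vanishes identically. By symmetry, assume that
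\begin{equation}\label{van}
\Pi(y)G=0\quad\text{for all }y\in U.
\end{equation}

$b)$ \emph{No crossing.} Fix $j\le J$ and a real $y\le\kappa_j+2\delta$. The $j$ largest eigenvalues of $M_0(y)$ are $\kappa_1,\dots,\kappa_{j-1}$ and $\max\{\kappa_j,y\}$. Apart from $\min\{\kappa_j,y\}$, the remaining spectrum is at most $\kappa_j-6\delta$. By the min--max principle, the $j$-th largest eigenvalue $x_j(y)$ of $M(y)$ is isolated and lies within $\tau$ of $\max\{\kappa_j,y\}$. Its eigenvectors $w=(w_1,w_2)$ solve
\begin{equation}\label{rows}
(x_j-K_1)w_1=Tw_2,\qquad(x_j-y+\hat\kappa-K_2)w_2=T^*w_1.
\end{equation}

Suppose that $x_j$ is multiple. Then it equals the $(j+1)$-th eigenvalue, and so lies within $\tau$ of both $\kappa_j$ and $y$. Choose a real unit eigenvector with $(w_2,\psi)=0$. The second equation in \eqref{rows} gives
\[
(w_1,T\psi)=0,\qquad\|w_2\|\le\tau/\delta.
\]
Write $w_1=cf_j+w'$ with $w'\perp f_j$. The first equation gives $\|w'\|\le\tau^2/\delta^2$, and hence $|c|\ge1/2$. Therefore
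\[
|(f_j,T\psi)|\le2|(w',T\psi)|\le2\tau^3/\delta^2,
\]
contrary to \eqref{coupling}. So $x_j(y)$ is simple for all $y\le\kappa_j+2\delta$, and its eigenprojection $\Pi_j(y)$ is real analytic there.

$c)$ \emph{Continuation.} The interval $(\kappa_j+\delta,\kappa_j+2\delta)$ lies in $U$, and $\Pi_j(y)=\Pi(y)$ on it. By \eqref{van} and analyticity, $\Pi_j(y)G=0$ for all $y\le\kappa_j+2\delta$. Now let $y\to-\infty$ in \eqref{rows}, with $w$ a real unit eigenvector. Then $w_2\to0$. Since $|x_j-\kappa_j|\le\tau$, the part of $w_1$ orthogonal to $f_j$ also tends to zero. Hence $(G,f_j)=0$.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Assume $(A_1)$ and $(A_2)$. Then $\alpha$ is universal. That is, every nonzero actuator $g\in Z_{-1}$ is $\omega$-strategic for system \eqref{sys}, for every $\omega\subseteq\Omega$ of positive measure and all $0<b_0<b$.
\end{thm}

\begin{proof}
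Suppose not. By Proposition \ref{dual}, \eqref{orth} holds for some $g=L\gamma\ne0$ and $v\ne0$. By Lemma \ref{free},
\begin{equation}\label{constant}
\langle g,(L+\mu)^{-1}v\rangle=(\gamma,v)
\end{equation}
for all the potentials $\mu$ allowed there.

Fix $k>0$ and $\theta\in\mathbf C$. Let $G,V\in Y$ be the restrictions of $B_kg$ and $B_kv$. For large $|x|$, put
\[
W=x^{-1}\one_{\Omega_1}+(x-\theta)^{-1}\one_{\Omega_2}.
\]
By $(A_2)$, both $\mu=k^2$ and $\mu=k^2-W$ are allowed in \eqref{constant}. On $Y$ we have $W^{-1}=x-\theta P$. The Neumann series therefore gives
\[
0=\big\langle g,[(L+k^2-W)^{-1}-B_k]v\big\rangle=\sum_{l\ge0}\big(G,W(KW)^lV\big)=\big(G,(x-K-\theta P)^{-1}V\big).
\]
Since $K$ is compact, the spectrum of $K+\theta P$ is countable and its resolvent set is connected. Hence \eqref{pencil} holds, for every $k>0$.

Apply Lemma \ref{sees} to $g$ and to $v$. We obtain fixed indices $j,j'$ and arbitrarily large $k$ with
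\begin{equation}\label{both}
(G,f_j)\ne0,\qquad(V,f_{j'})\ne0.
\end{equation}
Let $J=\max\{j,j'\}$. All Dirichlet eigenvalues of $\Omega_1$ are simple, and so is the first one of $\Omega_2$. By \eqref{eig} and Lemma \ref{well}$(i)$, the gap hypothesis of Lemma \ref{link} holds for large $k$ with $\delta=ck^{-4}$, for some $c>0$. By Lemma \ref{tunnel}, for large $k$ we also have $\tau\le\delta/4$ and
\[
2\tau^3/\delta^2\le Ck^8e^{-3kd_0}<e^{-2kd_0}\le|(T\psi,f_i)|,\qquad1\le i\le J.
\]
Lemma \ref{link} now contradicts \eqref{both}.
\end{proof}

Universality does not require jumps in the order. A softer argument, which gives no explicit medium, shows that it is typical among continuous orders.

\begin{thm}\label{generic}
For any $\Omega$ and $A$ as in Section 2, the universal orders form a dense $G_\delta$ subset of $C(\overline\Omega;(0,1))$ with the uniform topology.
\end{thm}

\begin{proof}
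Let $(\xi_i)$ be an orthonormal basis of $Z$. For $i,j,l\ge1$, let $\mathcal N=\mathcal N_{ijl}$ be the set of orders for which \eqref{orth} has a solution with
\[
\|\gamma\|,\|v\|\le1,\qquad(\gamma,\xi_i)\ge1/l,\qquad(v,\xi_j)\ge1/l.
\]
The union of these sets consists of the non-universal orders.

We use the following consequence of the compact embedding $H_0^1(\Omega)\subset Z$. If $0\le\mu_m\le C$, $\mu_m\to\mu$ almost everywhere and $v_m\to v$ weakly, then
\begin{equation}\label{compact}
\mu_m(L+\mu_m)^{-1}v_m\to\mu(L+\mu)^{-1}v\quad\text{in }Z.
\end{equation}
Hence $\mathcal N$ is closed under almost everywhere convergence of orders. By Baire's theorem, it remains to show that $\mathcal N$ contains no ball of $C(\overline\Omega;(0,1))$.

Suppose that it contains a ball about $\alpha$. By mollification, it contains every measurable order which is uniformly close enough to $\alpha$. For large $m$, choose such an order that is constant on the cells of a grid of mesh $1/m$, with rationally independent values. Apply Lemma \ref{free} to the corresponding pairs $(\gamma_m,v_m)$, and pass to weak limits using \eqref{compact}. We find $\gamma,v\ne0$ with $(\gamma,\mu(L+\mu)^{-1}v)=0$ for all nonnegative $\mu\in C(\overline\Omega)$.

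Replace $\mu$ by $t\mu$ and take the coefficient of $t^2$. With $w=L^{-1}v\ne0$, this gives $(\mu\gamma,L^{-1}(\mu w))=0$. Let $\mathcal G>0$ be the Green function of $L$. Polarization yields
\[
\iint\mathcal G(x,y)\big[\gamma(x)w(y)+w(x)\gamma(y)\big]\mu(x)\tilde\mu(y)\,dx\,dy=0
\]
for all $\mu,\tilde\mu\in C(\overline\Omega)$. So the bracket vanishes almost everywhere. Integrating it against $\gamma(x)w(y)$ gives $\|\gamma\|^2\|w\|^2+(\gamma,w)^2=0$, a contradiction.
\end{proof}

\begin{rem}
$1)$ The operators $S(t)$ are symmetric. Hence for a universal order, the output $(S(t)z_0,f)$ of any nonzero sensor $f\in Z$, on any time interval, determines $z_0$.

$2)$ For $A=\Delta$, a generic smooth domain $\Omega_1$ has simple spectrum \cite{Uh}. By uniqueness in the Cauchy problem, the normal derivative of each eigenfunction vanishes only on a nowhere dense part of $\partial\Omega_1$. So a residual set of boundary points can serve as $x_*$, with $\Omega_2$ a small nearby ball centered on the outer normal.

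$3)$ Assumptions $(A_1)$ and $(A_2)$ are not open conditions in general. What is robust in Theorem \ref{main} is the choice of the actuator, once the medium is fixed.
\end{rem}

\section{An approach for minimum energy regional control}

We now determine the cheapest control which reaches a target on $\omega$ within a given tolerance. The formula is the standard penalized form of the Hilbert uniqueness method \cite{GL}. Universality makes it valid for all nonzero actuators at once.

Let $z_b\in L^2(\omega)$, $y=z_b-p_\omega S(b)z_0$ and $0<\varepsilon<\|y\|$. For larger $\varepsilon$ the zero control suffices. Consider the problem
\begin{equation}\label{min}
\inf\Big\{\int_0^{b_0}u(t)^2dt:\ \|p_\omega z(b,u)-z_b\|\le\varepsilon\Big\}.
\end{equation}

\begin{thm}\label{energy}
Let $\alpha$ be universal and let $0\ne g\in Z_{-1}$. There is a unique $\eta>0$ with $\|\eta(\eta+H_gH_g^*)^{-1}y\|=\varepsilon$, and the unique solution of \eqref{min} is
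\[
u_g^*(t)=\big(S(b-t)g,\ (\eta+H_gH_g^*)^{-1}y\big),\qquad0<t<b_0.
\]
The map $g\mapsto u_g^*$ is continuous from $Z_{-1}\setminus\{0\}$ to $L^2(0,b_0)$. In particular, for $n\le3$ the minimum energy of the pointwise actuator $\delta_\sigma$ is a finite continuous function of $\sigma\in\Omega$.
\end{thm}

\begin{proof}
The operator $H_gH_g^*$ is nonnegative and injective. By the spectral theorem,
\[
r(\eta,g)=\|\eta(\eta+H_gH_g^*)^{-1}y\|
\]
increases strictly from $0$ to $\|y\|$ as $\eta$ runs over $(0,\infty)$. It is jointly continuous, because $g\mapsto H_g$ is bounded and linear. So the root $\eta$ of $r=\varepsilon$ is unique and continuous in $g$. The same then holds for $u_g^*$.

The control $u_g^*$ is the unique minimizer of $\eta\|u\|^2+\|H_gu-y\|^2$, and $\|H_gu_g^*-y\|=\varepsilon$. Every other admissible control therefore has a larger norm. Finally, for $n\le3$ the map $\sigma\mapsto\delta_\sigma$ is continuous into $Z_{-1}$, since $D(A)$ embeds locally in a H\"older space.
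\end{proof}

The last assertion fails for a constant order. If $\omega=\Omega$, $z_0=0$, $z_b$ is a normalized eigenfunction and $\varepsilon<1$, then no control is admissible when $\sigma$ lies on the nodal set of $z_b$.

\section{Examples}

\textbf{Example 5.1.} Let $\Omega=(0,1)$ and $A=\partial^2/\partial x^2$. Consider the zone actuators $\one_{[a_1,a_2]}$ and the pointwise actuators $\delta_\sigma$ of \cite[Section 5]{GCK}. For a constant order, $\one_{[0,1/2]}$ is not $\Omega$-strategic, as it is orthogonal to $\sin4\pi x$. Neither is $\delta_\sigma$ for any rational $\sigma$.

Now let $\Omega_1,\Omega_2$ be any two open intervals with disjoint closures in $(0,1)$. Assumption $(A_1)$ holds automatically, because the eigenfunctions of an interval have simple zeros at its ends. Give the two intervals and their complement three rationally independent orders. By Theorem \ref{main}, $\one_{[a_1,a_2]}$ is $\Omega$-strategic for all $0\le a_1<a_2\le1$, and so is $\delta_\sigma$ for all $\sigma\in(0,1)$.

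\medskip
\noindent\textbf{Example 5.2.} Let $A=\Delta$ on an arbitrary bounded connected open set $\Omega\subset\mathbf R^n$, $n\ge2$. Take a box
\[
\Omega_1=x^0+(0,\ell_1)\times\dots\times(0,\ell_n)
\]
with $\ell_1^{-2},\dots,\ell_n^{-2}$ linearly independent over $\mathbf Q$. Its eigenvalues $\pi^2\sum m_i^2/\ell_i^2$ are simple. Put
\[
x_*=x^0+(0,t_2\ell_2,\dots,t_n\ell_n),\qquad t_i\in(0,1)\setminus\mathbf Q.
\]
The normal derivative of an eigenfunction at $x_*$ is a nonzero multiple of $\prod_{i\ge2}\sin(m_i\pi t_i)\ne0$.

Let $\Omega_2$ be the ball of radius $r$ centered at $x_*-(2r,0,\dots,0)$. After scaling, both closures fit into any prescribed ball in $\Omega$, and $(A_1)$ holds. Given a background order $\alpha_0\in(0,1]$, assumption $(A_2)$ holds for almost every pair of orders on the inclusions. Thus \emph{for the Laplacian, every constant order becomes universal after an arbitrarily small change inside an arbitrarily small ball}.

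For a concrete case, let $\Omega=(0,1)^2$, let $h\in(0,1/10)$ be rational, and put
\[
\Omega_1=\big(\tfrac12,\tfrac12+h\big)\times\big(\tfrac12,\tfrac12+2^{-1/4}h\big),\qquad
\Omega_2=B\big((\tfrac12-2h,\tfrac12+\tfrac h2),\,h\big),
\]
so that $t_2=2^{-3/4}$. Take
\[
\alpha=1-\sqrt2\,h\ \text{ on }\Omega_1,\qquad\alpha=1-\sqrt3\,h\ \text{ on }\Omega_2,\qquad\alpha=1\ \text{ elsewhere}.
\]
Without the inclusions, this is the heat equation on the square. Its multiplicities are unbounded, so no finite family of actuators is $\Omega$-strategic by Remark \ref{const}. With the inclusions, every nonzero zone actuator and every pointwise actuator is $\Omega$-strategic by itself, and Theorem \ref{energy} gives its optimal control.

The condition on the normal derivatives in $(A_1)$ cannot be omitted. If the rectangle and the disc are both centered on the line $x_2=1/2$, then $t_2=1/2$ and all other assumptions still hold. But the system commutes with the reflection in that line, so an even actuator produces only even states.

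\section{Conclusions}

For a constant order, Riemann--Liouville diffusion has the same $\Omega$-strategic actuators as the heat equation. A space dependent order can change the answer completely. Under $(A_1)$ and $(A_2)$, the rank condition is needed only at one boundary point of one inclusion, which may be arbitrarily small. All nonzero actuators are then strategic on the whole domain. The same conclusion holds for a residual set of continuous orders, and for no constant order.

Three questions are left open. We do not know whether a single smooth inclusion can suffice when $n\ge2$. We do not know whether rational independence can be replaced by distinctness of the orders. Finally, the tunnelling used in the proof is exponentially weak, and it would be useful to know how the minimum energy grows as the inclusions shrink.

\end{document}
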